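\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\title{Information Processing Capacity of Nonlinear Wave Systems:\\ Weyl Law, Limiting Profile, and Saturation in Kerr Fibres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optical Extreme Learning Machines compute by sending an encoded pulse through a nonlinear medium and recording its spectrum. Their Information Processing Capacity (IPC) has been measured as a function of the nonlinear phase $\phi$, but has not been derived from the wave equation. We prove a Weyl law for a broad class of such systems. For a field depending on $D$ coordinates, the total capacity is asymptotic to $\phi^D$ times an explicit phase-space integral, and its distribution over the Legendre basis converges, once degrees are divided by $\phi$, to an explicit limit. At weak noise the integral reduces to a volume, which also counts the significant principal components. The law holds for the nonlinear Schr\"odinger equation with weak dispersion of either sign, for almost every spectral encoding of more than $D$ inputs. The capacity of a single-mode fibre is therefore linear in $\phi$, however many inputs it receives. Finally, we show that this growth need not help on any given task. For a dispersionless fibre read outside the centre of its spectrum, the capacity of each fixed target converges to a limit set by ray optics. The targets reconstructed perfectly in this limit are determined by their values near a single line of inputs.
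\end{abstract}

\section{Introduction}

A nonlinear wave medium mixes the signals it carries at no digital cost. It can thus serve as the hidden layer of an Extreme Learning Machine \cite{elm}, in which only a linear output layer is trained. In a fibre implementation, the data are written on a laser pulse, the Kerr effect broadens the spectrum, and the powers in the spectral bins are the readouts \cite{hary,RM}. The main resource is the nonlinear phase $\phi$. A basic design question is how much computation, and of what kind, is gained by increasing it.

The Information Processing Capacity (IPC) \cite{jaeger,dambre} makes this question precise. Ramachandran and Massar \cite{RM} adapted it to stationary systems and measured it for a Kerr fibre. They observed that (i) the total capacity increases with $\phi$, and two fibre lengths give the same curve; (ii) the capacity moves to higher polynomial degrees; (iii) the total capacity follows the dimensionality found by factor analysis; and (iv) it correlates with accuracy on two tasks, although they caution that it need not always do so.

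Existing theory does not predict these observations. Capacities have been computed for linear networks, see e.g.\ \cite{white}. For general noisy systems, the total capacity has been expressed through the signal and noise covariance matrices \cite{hu,polloreno}, and there are recent methods for measuring it \cite{kotoku,benavoli}. These results take the covariances, or the data, as given. For nonlinear fibres, dimensionality and accuracy have been studied in experiments and simulations \cite{hary,ermolaev}. Counts of degrees of freedom by phase-space volume, known as Weyl laws, are classical for linear signal spaces \cite{LP,landau}, and physical limits on the dimensionality of optical processors are discussed in \cite{zhao}. Such counts do not tell us which nonlinear functions of the input are produced. To our knowledge, no asymptotic formula has been proved for the IPC of a nonlinear wave equation.

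Our first contribution is such a formula, for any strongly phase-modulated wave that satisfies three nondegeneracy conditions (Theorem~\ref{thm:weyl}). It gives the total capacity and its distribution over the Legendre basis, and hence the limiting shape of the capacity matrices and degree plots of \cite{RM}. The central objects are pairs of instants at which the pulse has the same instantaneous frequency. It has long been known that these pairs produce the fringes of a self-phase-modulated spectrum \cite{shimizu,stolen}. We show that the fringes carry almost all of the capacity.

Our second contribution concerns weak noise (Theorem~\ref{thm:volume}). The details of the noise then drop out, and the total capacity $T$ agrees asymptotically with the number of significant principal components. For a fibre driven by a pulse of normalized power $S(t,u)$, where $u$ is the input,
\begin{equation}
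T\sim\frac{\phi}{2\pi}\,\mathrm{area}\bigl\{(\xi,\tau):\ \partial_tS(t+\tau,u)=\partial_tS(t,u)=\xi\ \text{ for some } t,u\bigr\},
\end{equation}
with $\tau$ restricted to the delays that the spectrometer resolves.

Our third contribution is to verify the hypotheses for the nonlinear Schr\"odinger model of \cite{RM}, for weak dispersion and almost every encoding (Theorem~\ref{thm:kerr}). The limits do not depend on the dispersion. This proves asymptotic versions of observations (i)--(iii).

Finally, we show that observation (iv) cannot persist at large $\phi$ (Theorem~\ref{thm:task}). The newly generated frequencies of a dispersionless fibre have a total capacity that diverges. Yet on each fixed task they do no better, in the limit, than the fringe-free spectrum of ray optics.

The proofs use stationary phase \cite{hormander,duistermaat} and the trace method for slowly varying Toeplitz matrices \cite{KMS}, with approximation up to small rank and small norm as in \cite{tilli}. Two difficulties are specific to our problem. Stationary phase fails at caustics, whose position depends on the input. Moreover, distant parts of the spectrum can compute the same function, and must not be counted twice.

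\section{Principles}

\subsection{Capacities of a noisy system}

We follow \cite{dambre,RM}. The input $u$ has the uniform distribution $p$ on $U=[-1,1]^q$. We write $\mathcal H=L^2(p)$, and $y_l$, $l\in\mathbb N^q$, for the orthonormal basis of products of Legendre polynomials. The $K$ readouts are $X_k(u)+\nu_k$. The noise $\nu$ has mean zero at each input, and its covariance, averaged over inputs, is $\mathcal V\succ0$. Except in the statements on weak noise, $\mathcal V=\sigma^2I$ with $\sigma>0$ fixed.

Let $M:\mathbb C^K\to\mathcal H$ send a vector of weights $w$ to $\sum_kw_kX_k$, and let $G=M^*M$ be the Gram matrix. The capacity to reconstruct $y$ is one minus the smallest relative mean squared error of a linear output. It equals
\begin{equation}
C(y)=\frac{\langle y,\Pi y\rangle}{\|y\|^2},\qquad \Pi=M(G+\mathcal V)^{-1}M^* ,
\label{eq:Pi}
\end{equation}
and the total capacity is $T=\sum_lC(y_l)=\tr\Pi$. The operator $\Pi$ is the compression to $\mathcal H$ of the orthogonal projector onto the span of the noisy readouts. Hence $0\preceq\Pi\preceq I$, and deleting $r$ readouts changes $\Pi$ by at most $r$ in the trace norm $\|\cdot\|_1$.

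We also use Eq.~\eqref{eq:Pi} for complex approximations of the readouts. The Hilbert--Schmidt norm is given by $\|M\|_\HS^2=\sum_k\|X_k\|^2$.

\begin{proposition}\label{prop:stable}
If $M'=M+M_1+M_2$, the corresponding operators satisfy
\[
\|\Pi'-\Pi\|_1\le2\operatorname{rank}M_1+\sigma^{-1}\sqrt K\,\|M_2\|_\HS .
\]
\end{proposition}

\begin{proof}
We have $\Pi=I-\sigma^2R$ with $R=(MM^*+\sigma^2)^{-1}$, so $\Pi'-\Pi=\sigma^2R'(M'M'^*-MM^*)R$. We add the two perturbations in turn. For $M_1$, the difference has rank at most $2\operatorname{rank}M_1$ and norm at most $1$. For $M_2$, write $M'M'^*-MM^*=M'M_2^*+M_2M^*$. Then use $\|\sigma^2R\|\le1$, $\|RM\|\le1/(2\sigma)$, their primed versions, and $\|M_2\|_1\le\sqrt K\|M_2\|_\HS$.
\end{proof}

\subsection{Model of a wave system}\label{sec:model}

The input sets control parameters $v_j=e(u_j)$, where either $e(u)=u$ or, as in \cite{RM}, $e(u)=\operatorname{sign}(u)\sqrt{|u|}$. In both cases $v$ has a bounded density on $U$, and $u\mapsto v$ is a diffeomorphism of $U^\circ=\{u:0<|u_j|<1\text{ for all }j\}$. The system emits a field with $J$ components and a common real phase,
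\begin{equation}
\psi(t,v)=A_\phi(t,v)\,e^{i\phi S_\phi(t,v)}\in\mathbb C^J,\qquad t\in\R^D .
\label{eq:field}
\end{equation}
Thus $D=1$ for a pulse in a single-mode fibre, and $D=2$ for a beam. We assume that, as $\phi\to\infty$,
\begin{equation}
A_\phi\to A,\qquad S_\phi\to S\qquad\text{in } C^n\bigl(U';H^n(\R^D)\bigr)\text{ for every } n,
\label{eq:conv}
\end{equation}
where $U'$ is a closed ball with $U$ in its interior and $H^n$ is the Sobolev space. We write $S'$ and $S''$ for the gradient and Hessian in $t$, and often omit $v$. Note that $S'\to0$ as $|t|\to\infty$, uniformly in $v$.

The power spectrum of each component is smoothed by the detector and sampled on a lattice. For each component, this gives the readouts
\begin{equation}
X_k(u)=\Bigl(\frac\phi{2\pi}\Bigr)^D\iint h(t-s)\,\psi(t)\overline{\psi(s)}\,e^{-ik\cdot(t-s)}\,dt\,ds,\qquad k\in\mathbb Z^D\cap\phi W .
\label{eq:readout}
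\end{equation}
The window $W$ is a compact box not containing $0$, so that $K\sim J|W|\phi^D$. The function $h$ is the Fourier transform of the line shape. It is smooth and even, positive on $(-\pi,\pi)^D$ and zero elsewhere, with $h(0)=1$. This describes a spectrometer of finite resolution sampled at its Nyquist rate, with the bin spacing as the unit of frequency. The factor $\phi^D$ keeps the signal in a typical bin of order one. For a fibre it is the physical scaling when $\phi$ is raised by raising the power.

\subsection{Chords}

Fix an open set $\Xi\supset W$ with $0\notin\Xi$, and let
\[
\mathcal O=\{(t,s,v):\ t\ne s,\ v\in\operatorname{int}U',\ S'(t,v)\in\Xi,\ S'(s,v)\in\Xi\}.
\]
A \emph{chord} is a point of $\mathcal O$ with $S'(t)=S'(s)$, and $\Gamma$ is the set of chords. Each chord has a frequency, a delay, and a sensitivity to the input:
\begin{equation}
\xi=S'(t),\qquad\tau=t-s,\qquad\eta=\nabla_v\bigl(S(t,v)-S(s,v)\bigr).
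\end{equation}
We call the system \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Zero is a regular value of $S'(t)-S'(s)$ on $\mathcal O$. Thus $\Gamma$ is a manifold of dimension $q+D$.
\item[(R2)] At almost every chord, $S''(t)$ and $S''(s)$ are invertible and the map $(\xi,\tau):\Gamma\to\R^{2D}$ is a submersion.
\item[(R3)] The map $(v,\eta)$ is injective on a subset of $\Gamma$ of full measure.
\end{itemize}
These conditions allow caustics, which are the points where $S''$ is singular. Condition (R3) says that different fringes respond differently to the input.

On the chords with $\xi\in W$ and $v\in U$, define a measure, a vector of fringe amplitudes, and a rescaled multi-degree:
\begin{align}
d\Lambda&=\delta\bigl(S'(t)-S'(s)\bigr)\,dt\,ds\,p(du),\\
z&=h(\tau)\bigl(\overline{A^1(t)}A^1(s),\dots,\overline{A^J(t)}A^J(s)\bigr)^{\!\top},\\
\ell_j&=\sqrt{1-u_j^2}\;|e'(u_j)\,\eta_j|,\qquad j=1,\dots,q .
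\end{align}
By (R1), $\Lambda$ has a locally bounded density on $\Gamma$. Where the Hessians are invertible, $(\xi,v)$ are local coordinates on $\Gamma$ and $d\Lambda=d\xi\,p(du)/|\det S''(t)\det S''(s)|$.

Let $F$ be a bounded continuous function on $[0,\infty)^q$. The image of the matrix measure $F(\ell)\,zz^*d\Lambda$ under $(\xi,\tau)$ is locally finite on $\{\tau\ne0\}$, by compactness, and absolutely continuous, by (R2). We write it as
\begin{equation}
m_F(\xi,\tau)\,\frac{d\xi\,d\tau}{(2\pi)^D},\qquad(\xi,\tau)\in W\times(-\pi,\pi)^D,
\label{eq:symbol}
\end{equation}
and set $m=m_1$. The $J\times J$ matrix $m\succeq0$ is the mean squared strength of the fringes with delay $\tau$ at frequency $\phi\xi$.

\subsection{Oscillatory integrals}

We use two standard facts about $\int_{\R^n}fe^{i\phi\Phi}dx$ with $\Phi$ real \cite[Section 7.7]{hormander}. If $|\nabla\Phi|$ is bounded below on $\supp f$, integration by parts shows that the integral is $O(\phi^{-\infty})$, that is, smaller than any power of $1/\phi$. If $f$ is supported near a nondegenerate critical point $x_0$, the integral equals
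\[
(2\pi/\phi)^{n/2}\,|\det\Phi''(x_0)|^{-1/2}\,e^{i\pi\operatorname{sgn}\Phi''(x_0)/4}\,e^{i\phi\Phi(x_0)}\bigl(f(x_0)+O(1/\phi)\bigr).
\]
Both facts are uniform under small smooth changes of $f$ and $\Phi$. At caustics we use the following mean-square bound, which is a form of a classical estimate \cite{duistermaat}.

\begin{proposition}\label{prop:L2}
Let $\Phi(x,w)$ be real and smooth on an open subset of $\R^n\times\R^{n'}$, and let $Q$ be a compact subset. Suppose that zero is a regular value of $\nabla_x\Phi$, with zero set $Z$. There is a constant $c_Q$ such that, whenever $\Phi_\phi\to\Phi$ and $f_\phi\to f$ smoothly, with $\Phi_\phi$ real and $\supp f_\phi\subset Q$,
\[
\limsup_{\phi\to\infty}\ \phi^n\int\Bigl|\int f_\phi\,e^{i\phi\Phi_\phi}dx\Bigr|^2dw\le c_Q\int_Z|f|^2\,d\mathrm{vol}.
\]
\end{proposition}

\begin{proof}
Using a finite partition of unity that does not depend on $f_\phi$, we may assume that the support lies in a small ball which is either centred on $Z$ or at positive distance from it. In the second case we integrate by parts in $x$. In the first case we expand the square and obtain
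\[
\phi^n\iiint f_\phi(x+\zeta,w)\overline{f_\phi(x,w)}\,e^{i\phi\,\zeta\cdot N}d\zeta\,dx\,dw,\qquad N=\int_0^1\nabla_x\Phi_\phi(x+r\zeta,w)\,dr .
\]
Since zero is a regular value, $(\zeta,N)$ can be completed to coordinates on the support, and these converge smoothly as $\phi\to\infty$. By stationary phase in $(\zeta,N)$, the expression converges to the integral of $|f|^2$ over $\{\zeta=N=0\}=Z$ against a fixed smooth density.
\end{proof}

\section{Capacities at large nonlinear phase}

\begin{theorem}\label{thm:weyl}
For a regular system, a fixed noise level $\sigma>0$, and any bounded continuous $F$,
\begin{equation}
\lim_{\phi\to\infty}\frac1{\phi^D}\sum_lF(l/\phi)\,C(y_l)=\iint\tr\bigl[(m+\sigma^2)^{-1}m_F\bigr]\frac{d\xi\,d\tau}{(2\pi)^D}.
\label{eq:weyl}
\end{equation}
Equivalently, the capacity profile $\phi^{-D}\sum_lC(y_l)\delta_{l/\phi}$ converges weakly to the image $\mu_\sigma$ of the measure $z^*(m+\sigma^2)^{-1}z\,d\Lambda$ under $\ell$. In particular,
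\begin{equation}
\lim_{\phi\to\infty}\frac T{\phi^D}=\iint\tr\frac m{m+\sigma^2}\,\frac{d\xi\,d\tau}{(2\pi)^D}.
\end{equation}
Moreover, $\mu_\sigma(\{0\})=0$.
\end{theorem}

We note two consequences when $m\ne0$. (i) All but an arbitrarily small fraction of the capacity lies at total degrees between $c\phi$ and $c'\phi$, for suitable constants $c,c'>0$. (ii) There are of order $\phi^q$ basis functions in this range. For $q>D$ their average capacity tends to zero like $\phi^{D-q}$, although the total diverges.

\begin{proof}
We may assume that $0\le F\le1$ and that $F$ is uniformly continuous. Write $X_k[\chi]$ for the integral \eqref{eq:readout} with an extra factor $\chi(t,s,v)$. All cutoffs are smooth with values in $[0,1]$. We fix a cutoff $\vartheta$ equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$.

\emph{Step 1: the tails of the pulse.} Let $\kappa\in C_c^\infty(\Xi)$ equal $1$ near $W$. On the support of $1-\kappa(S'(t))$, the gradient $S_\phi'(t)-k/\phi$ is bounded away from zero. We integrate by parts in $t$. The resulting integrals are bounded by Eq.~\eqref{eq:conv} and the Cauchy--Schwarz inequality, because $h$ has compact support. The same holds in $s$. Inserting $\kappa(S'(t))\kappa(S'(s))$ therefore changes each readout by $O(\phi^{-\infty})$, and it confines $t$ and $s$ to a compact set.

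\emph{Step 2: short delays.} Fix $\eps>0$, and consider the part of the integral with the further factor $\vartheta(\tau/\eps)$. There $|k\cdot\tau|\le c\eps\phi$. Replace $e^{-ik\cdot\tau}$ by the first $n=\lceil e^2c\eps\phi\rceil$ terms of its Taylor series. The error is at most $(c\eps\phi)^n/n!\le e^{-n}$. For every $u$, the result is a polynomial in $k$ of degree less than $n$. This part of $M$ thus has rank at most $Jn^D=O(\eps\phi^D)$, up to an exponentially small error. We are left with $X_k[\chi_0]$, where
\[
\chi_0=\kappa(S'(t))\,\kappa(S'(s))\,\bigl(1-\vartheta(\tau/\eps)\bigr).
\]
The set $\Gamma_\eps=\Gamma\cap\supp\chi_0\cap\{v\in U\}$ is compact.

\emph{Step 3: caustics and coinciding fringes.} Let $\Gamma^\circ$ be the open set of chords with $v\in U^\circ$ at which the conditions in (R2) hold. It contains almost every point of $\Gamma_\eps$. In the local coordinates $(\xi,v)$ on $\Gamma^\circ$, the function
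\begin{equation}
\Psi(\xi,v)=S(t)-S(s)-\xi\cdot(t-s)\quad\text{satisfies}\quad\nabla_\xi\Psi=-\tau,\quad\nabla_v\Psi=\eta .
\label{eq:Psi}
\end{equation}
Hence $\partial\eta/\partial\xi=-(\partial\tau/\partial v)^\top$ has rank $D$, and $(v,\eta)$ is an immersion of $\Gamma^\circ$.

Given $\eps'>0$, use (R3) to choose a compact subset of $\Gamma^\circ$ on which $(v,\eta)$ is injective and which covers $\Gamma_\eps$ up to volume $\eps'$. An immersion that is injective on a compact set is injective on a neighbourhood of that set. We can therefore choose a cutoff $\chi_1$, equal to $1$ on this compact set, such that $\Gamma\cap\supp\chi_1$ is a compact subset of $\Gamma^\circ$ on which $(v,\eta)$ is injective. Set $\chi=\chi_0\chi_1$.

The numbers $X_k[\chi_0-\chi]$ are Fourier coefficients in $\tau\in[-\pi,\pi]^D$. We apply Parseval's identity, and then Proposition~\ref{prop:L2} with $x=s$, $w=(\tau,v)$ and $\Phi=S(s+\tau)-S(s)$. Its hypothesis is (R1). The density of $v$ is at most a constant times the square of any cutoff equal to $1$ on $U$. Shrinking this cutoff towards $U$, we obtain
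\begin{equation}
\limsup_{\phi\to\infty}\ \phi^{-D}\sum_k\|X_k[\chi_0-\chi]\|^2\le c_\eps\,\eps' ,
\end{equation}
where $c_\eps$ does not depend on $\chi_1$.

\emph{Step 4: stationary phase.} Call a \emph{chart} a small open set in which the chords are parametrized by $(\xi,v)$ in a product of balls, and in which
\begin{equation}
|\eta(\xi',v)-\eta(\xi,v)|\ge c\,|\xi'-\xi| .
\label{eq:lip}
\end{equation}
Every point of $\Gamma^\circ$ has a chart. Split $\chi$ into finitely many pieces $\chi_\alpha$ with small supports. Pieces that miss $\Gamma$ contribute $O(\phi^{-\infty})$. We arrange that any two of the others whose supports meet lie in a common chart. Stationary phase in $(t,s)$ gives $X_k[\chi]=X_k^\circ+o(1)$, uniformly in $k$ and $u$, where
\begin{equation}
X_k^\circ=\sum_\alpha f_\alpha(k/\phi,v)\,e^{i\phi\Psi_{\alpha,\phi}(k/\phi,v)},\qquad
f_\alpha=\frac{\chi_\alpha\,\bar z\;e^{i\pi(\operatorname{sgn}S''(t)-\operatorname{sgn}S''(s))/4}}{|\det S''(t)\det S''(s)|^{1/2}} .
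\end{equation}
Here $\Psi_{\alpha,\phi}$ is the critical value \eqref{eq:Psi} computed with $S_\phi$. It converges smoothly to $\Psi$, and it is the same function for two pieces in a common chart.

Let $M^\circ,G^\circ,\Pi^\circ$ be built from the $X_k^\circ$. By Proposition~\ref{prop:stable},
\begin{equation}
\limsup_{\phi\to\infty}\ \phi^{-D}\|\Pi-\Pi^\circ\|_1\le O(\eps)+c_\eps'\sqrt{\eps'} .
\label{eq:approx}
\end{equation}
Define $m_F^\chi$ and $m^\chi$ as in Eq.~\eqref{eq:symbol}, with $\chi^2d\Lambda$ in place of $d\Lambda$.

\emph{Step 5: the Gram matrix.} The operators $L_j=-\phi^{-2}\partial_{u_j}(1-u_j^2)\partial_{u_j}$ satisfy $L_jy_l=\phi^{-2}l_j(l_j+1)y_l$. For a polynomial $P$ in $q$ variables, let $G_P=M^{\circ*}P(L)M^\circ$, so that $G_1=G^\circ$. Applying $P(L)$ to $X_k^\circ$ replaces $f_\alpha$ by an amplitude supported in $\supp f_\alpha$ which converges smoothly to $P(\ell_1^2,\dots,\ell_q^2)f_\alpha$. Write $m_P^\chi$ for the symbol associated with the function $P(\ell_1^2,\dots,\ell_q^2)$. It is smooth, because $(\xi,\tau)$ is a submersion on $\Gamma\cap\supp\chi$.

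The $J\times J$ block $(G_P)_{kk'}$ is a sum, over pairs $\alpha,\alpha'$, of integrals in $u$ with phase
\[
\phi\bigl(\Psi_{\alpha',\phi}(k'/\phi,v)-\Psi_{\alpha,\phi}(k/\phi,v)\bigr).
\]
If the two pieces have disjoint supports, the injectivity of $(v,\eta)$ makes the gradient of this phase at least $c\phi$. The integral is then $O(\phi^{-\infty})$. Otherwise the pieces lie in a common chart. By Eq.~\eqref{eq:lip} the gradient is at least $c|k-k'|$, while all derivatives of the phase are $O(|k-k'|)$. Integration by parts gives, for every $n$,
\begin{equation}
\|(G_P)_{kk'}\|\le c_n(1+|k-k'|)^{-n}.
\label{eq:decay}
\end{equation}
For fixed $r=k'-k$, the phase in a common chart equals $-r\cdot\tau+o(1)$, by Eq.~\eqref{eq:Psi}. Summing over the pairs gives, uniformly in $k$,
\begin{equation}
(G_P)_{k,k+r}=\int m_P^\chi(k/\phi,\tau)\,e^{-ir\cdot\tau}\frac{d\tau}{(2\pi)^D}+o(1).
\label{eq:entries}
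\end{equation}

\emph{Step 6: traces.} Expand $\tr(G_1^nG_P)$ as a sum over $k$ and over steps $r_0,\dots,r_n$ that add up to zero. By Eq.~\eqref{eq:decay}, dominated convergence applies to the sum over the steps. By Eq.~\eqref{eq:entries}, the sum over $k$ is asymptotically a Riemann sum. Since convolution of Fourier coefficients corresponds to multiplication of symbols,
\[
\phi^{-D}\tr(G_1^nG_P)\to\iint\tr\bigl[(m^\chi)^nm_P^\chi\bigr]\frac{d\xi\,d\tau}{(2\pi)^D}.
\]
Equation~\eqref{eq:decay} also bounds the operator norms of $G_1$ and $G_P$. Uniform polynomial approximation therefore lets us replace $x^n$ by $(x+\sigma^2)^{-1}$. Now
\[
\tr\bigl[(G_1+\sigma^2)^{-1}G_P\bigr]=\sum_lP\Bigl(\frac{l_1(l_1+1)}{\phi^2},\dots,\frac{l_q(l_q+1)}{\phi^2}\Bigr)\langle y_l,\Pi^\circ y_l\rangle .
\]
All moments of the profile of $\Pi^\circ$, in the variables $l_j(l_j+1)/\phi^2$, thus converge to those of a compactly supported measure. This implies weak convergence. Since $|\sqrt{l_j(l_j+1)}-l_j|\le1/2$, Eq.~\eqref{eq:weyl} holds for $\Pi^\circ$, with $m^\chi$ and $m_F^\chi$ on the right.

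Finally let $\eps\to0$, and let $\eps'\to0$ fast enough. The right side of Eq.~\eqref{eq:approx} tends to zero, and $m^\chi\to m$ and $m_F^\chi\to m_F$ in measure. As $0\preceq m_F^\chi\preceq m^\chi$, the integrands lie in $[0,J]$. Bounded convergence gives Eq.~\eqref{eq:weyl}.

Exchanging $t$ and $s$ is a diffeomorphism of $\Gamma$ without fixed points, and it changes the sign of $\eta$. Hence (R3) forces $\eta\ne0$ almost everywhere, and $\mu_\sigma(\{0\})=0$.
\end{proof}

\section{Weak noise and effective dimensionality}

Let $\Omega_W$ be the set of pairs $(\xi,\tau)\in W\times(-\pi,\pi)^D$ attained by chords with $v\in U$. When the noise is weak, the total capacity depends only on the volume of this set. The noise below may be correlated between bins, and its strength may depend on the input.

\begin{theorem}\label{thm:volume}
Suppose that the system is regular and that $m$ is invertible almost everywhere on $\Omega_W$. Suppose also that $\|\mathcal V\|\to0$ and $\mathcal V\succeq\phi^{-n}I$ for some fixed $n$. Then
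\begin{equation}
T=J\,|\Omega_W|\Bigl(\frac\phi{2\pi}\Bigr)^D+o(\phi^D),
\label{eq:volume}
\end{equation}
and the capacity profile converges weakly to the image $\mu_0$ of $z^*m^{-1}z\,d\Lambda$ under $\ell$. For any threshold $\lambda_\phi\to0$ with $\lambda_\phi\ge\phi^{-n}$, the number of eigenvalues of $G$ above $\lambda_\phi$ is also given by Eq.~\eqref{eq:volume}.
\end{theorem}

Thus, once the noise is weak, reducing it by any further power of $\phi$ leaves the leading term unchanged.

\begin{proof}
We first show that, up to an error $O(\phi^{-\infty})$, the operator $M$ has nearly the rank in Eq.~\eqref{eq:volume}. Insert the cutoffs of Step 1 above, and let $k=\phi\xi$ vary continuously in Eq.~\eqref{eq:readout}. Divide $W$ into boxes $W_\alpha$ of diameter at most $\eps$. Let $W_\alpha'$ be $W_\alpha$ enlarged by the factor $1+\eps$, and let $\kappa_\alpha$ be a cutoff supported inside $W_\alpha'$ and equal to $1$ on $W_\alpha$.

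Expand $\kappa_\alpha(\xi)X_{\phi\xi}(u)$ in a Fourier series on $W_\alpha'$. The modes are $e^{-i\phi\xi\cdot\tau'}$, where $\tau'$ runs over a lattice of density $|W_\alpha'|(\phi/2\pi)^D$. Each coefficient is an integral over $(t,s,\xi)$ with phase
\[
\phi\bigl(S_\phi(t)-S_\phi(s)-\xi\cdot(t-s-\tau')\bigr).
\]
Let $N_\alpha$ consist of $0$ and the delays in $[-\pi,\pi]^D$ of chords with $\xi\in W_\alpha'$ and $v\in U$. If $\operatorname{dist}(\tau',N_\alpha)\ge\eps$, compactness shows that the gradient of the phase is at least $c\phi(1+|\tau'|)$ on the support. The sum of all these terms is $O(\phi^{-\infty})$, uniformly in $u$.

Let $N_\alpha^+$ be the $2\eps$-neighbourhood of $N_\alpha$. For large $\phi$, the remaining modes number at most
\[
J(1+\eps)^D\Bigl(\frac\phi{2\pi}\Bigr)^D\sum_\alpha|W_\alpha|\,|N_\alpha^+| .
\]
Adding to $\Omega_W$ the null set where $\tau=0$ or $\tau\in\partial[-\pi,\pi]^D$ makes it compact. For small $\eps$, the sets $W_\alpha\times N_\alpha^+$ lie in any prescribed neighbourhood of this compact set. The last sum is therefore at most $|\Omega_W|+o(1)$ as $\eps\to0$. Beyond this number of modes, the eigenvalues of $G$ add up to $O(\phi^{-\infty})$. Since $\mathcal V\succeq\phi^{-n}I$ and $\lambda_\phi\ge\phi^{-n}$, both upper bounds follow.

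For the lower bounds, let $\Pi_\sigma$ and $T_\sigma$ refer to the noise $\sigma^2I$, with $\sigma$ fixed. For large $\phi$ we have $\Pi\succeq\Pi_\sigma$. The number of eigenvalues above $\lambda_\phi$ is at least $T_\sigma-K\lambda_\phi/\sigma^2$. Apply Theorem~\ref{thm:weyl} and let $\sigma\to0$. The integrand $\tr[m(m+\sigma^2)^{-1}]$ increases to $J$ almost everywhere on $\Omega_W$ and vanishes almost everywhere outside it. This gives both lower bounds. The profile converges because $\|\Pi-\Pi_\sigma\|_1=T-T_\sigma$ and $\mu_\sigma$ increases to $\mu_0$.
\end{proof}

\section{The Kerr fibre}

\subsection{Model of the physical system}

In \cite{RM}, the input multiplies the spectrum of a sech pulse by a real mask which is linear in $v$. The normalized pulse entering the fibre therefore has the form
\begin{equation}
a(t,v)=\sum_{j=1}^qv_jg_j(t),\qquad g_j(-t)=\overline{g_j(t)},\qquad e^{r|\omega|}\hat g_j(\omega)\in L^2\ \text{ for some } r>0 .
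\label{eq:encoding}
\end{equation}
We call any such $g=(g_1,\dots,g_q)$ an \emph{encoding}. We neglect loss and measure the distance $x$ in units of the fibre length. The field then obeys
\begin{equation}
\partial_x\psi=\tfrac i2\beta\,\Delta\psi+i\phi|\psi|^2\psi,\qquad\psi|_{x=0}=a .
\label{eq:nls}
\end{equation}
Here $|\beta|$ is the fibre length divided by the dispersion length. We allow either sign of $\beta$, and we keep the dimension $D$ general. The readouts are given by Eq.~\eqref{eq:readout} at $x=1$, for all $k\in\mathbb Z^D\cap[-B\phi,B\phi]^D$, where $B>\max_{t,\,v\in U}|\nabla_t|a|^2|$.

We say that dispersion is \emph{weak} if $\beta\phi\to0$. It can still shift the optical phase by many radians, since $\beta\phi^2$ may diverge.

The power $|a|^2$ is even in $t$, so the fringes at opposite frequencies are correlated. We account for this by treating $\psi(t)$ and $\psi(-t)$ as $J=2$ components, read in the half-space $\Xi=\{\xi_1>0\}$. Indeed, bin $-k$ of $\psi(t)$ is bin $k$ of $\psi(-t)$.

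\begin{proposition}\label{prop:wkb}
For weak dispersion, the pair $(\psi(t),\psi(-t))$ at $x=1$ satisfies Eqs.~\eqref{eq:field} and \eqref{eq:conv}, with $A=(a,\bar a)$ and $S=|a|^2$.
\end{proposition}

\begin{proof}
For $\beta=0$ the solution is $ae^{i\phi x|a|^2}$. Otherwise we use Grenier's decomposition \cite{grenier}, in spaces of analytic functions as in \cite{gerard}. Put $\theta=\sqrt{|\beta|\phi}$ and $\varsigma=\operatorname{sign}\beta$. Consider $Y=(E_+,E_-,V)$ solving
\begin{align*}
\partial_xE_\pm&=\pm\tfrac i2\beta\Delta E_\pm-\varsigma\theta\bigl(V\cdot\nabla E_\pm+\tfrac12E_\pm\nabla\cdot V\bigr),\\
\partial_xV&=\theta\,\nabla\bigl(E_+E_--\tfrac\varsigma2V\cdot V\bigr),
\end{align*}
with $Y(0)=(\sum v_jg_j,\sum v_j\bar g_j,0)$. Let $S_\phi=\int_0^x(E_+E_--\frac\varsigma2V\cdot V)\,dx'$, so that $V=\theta\nabla S_\phi$. For real $v$, uniqueness gives $E_-=\overline{E_+}$ and $V$ real. Substitution then shows that $E_+e^{i\phi S_\phi}$ solves Eq.~\eqref{eq:nls}.

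We work with functions holomorphic in $v$ on a complex ball containing $U'$ in its interior, with the norms
\[
\|f\|_r=\sup_v\bigl(\|e^{r|\omega|}\hat f\|_{L^1}+\|e^{r|\omega|}\hat f\|_{L^2}\bigr),\qquad0<r\le r_0 .
\]
For small $r_0$ the data have finite norm. Multiplication is bounded in each norm, and $\|\nabla f\|_{r'}\le c\|f\|_r/(r-r')$ for $r'<r$. The Laplacian terms generate isometries $e^{x\mathcal L}$.

We use the abstract Cauchy--Kovalevskaya theorem \cite{nishida}. It concerns a continuous vector field which, on a fixed ball, is Lipschitz from $\|\cdot\|_r$ to $\|\cdot\|_{r'}$ with constant $c/(r-r')$, and whose value at zero has norm at most $c/(r_0-r')$. It gives a unique solution starting from zero, which stays in the ball of $\|\cdot\|_r$ for a time $c'(r_0-r)$. The constant $c'$ depends only on $c$ and the radius. Apply this to $e^{-x\mathcal L}Y-Y(0)$, with $\theta x$ as the time. Since $\theta\to0$, the solution exists for $0\le x\le1$ and is bounded in $\|\cdot\|_{r_0/2}$.

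The equations now give $Y-Y(0)=O(\theta+|\beta|)$ in $\|\cdot\|_{r_0/3}$. By Cauchy's estimates in $v$, we have $E_+\to a$ and $S_\phi\to|a|^2$ at $x=1$, in the sense of Eq.~\eqref{eq:conv}.

It remains to give $\psi(-t)$ the same phase. The triple $(E_-(-t),E_+(-t),-V(-t))$ has the same data as $Y$, and solves the same system with the Laplacian terms reversed in sign. The difference of the two solutions obeys a linear Duhamel equation with source $O(\beta)$ and first-order terms of size $O(\theta)$. Dividing the loss of radius into $n$ equal parts bounds its $n$th iterate by $O(\beta)(c\theta n)^n/n!$. The difference is thus $O(\beta)$ in $\|\cdot\|_{r_0/4}$. Hence $\phi(S_\phi(-t)-S_\phi(t))=O(\beta\phi)\to0$. We absorb this phase in the second amplitude, which then tends to $a(-t)=\bar a(t)$.
\end{proof}

\subsection{Almost every encoding is regular}

Let $\mathcal P$ be the finite-dimensional real vector space of $\mathbb C^q$-valued polynomials $P(t)$ of degree at most $23$ with $P(-t)=\overline{P(t)}$. We say that a property holds for \emph{almost every encoding} if, for every encoding $g$, it holds for $g+Pe^{-|t|^2}$ for Lebesgue-almost every $P\in\mathcal P$. In particular, it holds after an arbitrarily small perturbation of any given masks.

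\begin{proposition}\label{prop:generic}
Let $q>D$, $S=|a|^2$ and $\Xi=\{\xi_1>0\}$. Almost every encoding satisfies \textup{(R1)--(R3)} and the following two conditions.
\begin{itemize}
\item[\textup{(R4)}] The map $(\xi,\tau,\arg[a(t)\overline{a(s)}])$ is a submersion at almost every chord.
\item[\textup{(R5)}] Zero is a regular value of $(S(t)-S(s),\,S'(t)-S'(s))$ on $\mathcal O$, and $\eta\ne0$ almost everywhere on its zero set $\Gamma_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $g$ for the perturbed encoding. Fix $v$ and at most four distinct points $t_i$ with $S'(t_i)\in\Xi$. Then $v\ne0$ and $a(t_i)\ne0$. The points $\pm t_i$ are all distinct, because $S'$ is odd. Polynomials of degree $23$ can interpolate arbitrary derivatives up to order two at eight points. By symmetrizing the interpolant, we see that these derivatives of $g$ at the $t_i$ can be prescribed freely by varying $P$.

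Where $a=v\cdot g\ne0$, introduce
\[
w=\nabla_vS=2\operatorname{Re}(\bar ag),\qquad\alpha=\arg a,\qquad d=\nabla_v\arg a=\operatorname{Im}(g/a)\in v^\perp .
\]
These are coordinates for $g$, since $S=v\cdot w/2$ and $g=\sqrt S\,e^{i\alpha}(w/(2S)+id)$. Hence the map from $P$ to the derivatives of $(w,\alpha,d)$ up to order two at the $t_i$ is a submersion. Consider any system of independent linear equations in these derivatives. Its solutions $(t_i,v,P)$ form a manifold. By Sard's theorem for the projection to $\mathcal P$, zero is a regular value of the system for almost every $P$. This gives (R1) and the first part of (R5).

Two distinct chords $(t,s,v)$ and $(t',s',v)$ with the same $\eta$ satisfy
\[
w(t)-w(s)=w(t')-w(s'),\qquad S'(t)=S'(s),\qquad S'(t')=S'(s').
\]
Let $n\in\{2,3,4\}$ be the number of distinct points among $t,s,t',s'$. The first relation consists of $q$ independent equations. The other two add $2D$ independent equations if $n\ge3$, and $D$ if $n=2$. There are $nD+q$ unknowns. For almost every $P$, the solutions therefore form manifolds of dimension at most $2D<q+D$. Their projections to $\Gamma$ are null, which proves (R3). The case $n=2$ is the set $\{\eta=0\}$. It has dimension $D<q+D-1=\dim\Gamma_0$, which completes (R5).

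For (R2) and (R4), fix $(t,s,v)$ and let $P$ vary subject to $S'(t)=S'(s)$. The two Hessians remain free. Outside a null set they are invertible, and $(S''(t)^{-1}-S''(s)^{-1})\xi\ne0$. Now move along $\Gamma$ at fixed $\xi$, with $v$ changing in the direction $\dot v$. We have $\dot t=-S''(t)^{-1}\nabla_t(\dot v\cdot w(t))$, and likewise for $\dot s$. The derivative of $(\tau,\arg[a(t)\overline{a(s)}])$ is
\[
\bigl(\dot t-\dot s,\ \ \dot v\cdot(d(t)-d(s))+\alpha'(t)\cdot\dot t-\alpha'(s)\cdot\dot s\bigr)\in\R^{D+1}.
\]
For $\dot v=v$, its first part is $-2(S''(t)^{-1}-S''(s)^{-1})\xi\ne0$. For $\dot v$ in a basis of $v^\perp$, it is an invertible affine function of the free variables $\nabla_t(\dot v\cdot w(t))$ and $\dot v\cdot d(t)$. The Jacobian thus has one nonzero column and $q-1\ge D$ free columns. It has rank $D+1$ outside a null set.

By Fubini's theorem, the exceptional set is null in the manifold of all pairs (chord, $P$). By Sard's and Fubini's theorems for the projection to $\mathcal P$, it is null in $\Gamma$ for almost every $P$.
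\end{proof}

\subsection{Capacity and nonlinear phase}

With $S=|a|^2$, define
\[
\Omega=\{(\xi,\tau):\ \tau\in(-\pi,\pi)^D,\ S'(t+\tau,v)=S'(t,v)=\xi\ \text{ for some } t\in\R^D,\ v\in U\}.
\]

\begin{theorem}\label{thm:kerr}
Let $q>D$. For almost every encoding, the following statements hold for Eq.~\eqref{eq:nls} as $\phi\to\infty$ with $\beta\phi\to0$.
\begin{enumerate}
\item At fixed noise, the conclusions of Theorem~\ref{thm:weyl} hold for the full spectrum, with $A=(a,\bar a)$, $S=|a|^2$, and $\xi$ integrated over $\{\xi_1>0\}$. The limit $\mu_\sigma$ is nonzero and does not depend on $\beta$.
\item Under the assumptions on $\mathcal V$ and $\lambda_\phi$ in Theorem~\ref{thm:volume}, the profile converges to $\mu_0$. Both $T$ and the number of eigenvalues of $G$ above $\lambda_\phi$ are asymptotic to $|\Omega|(\phi/2\pi)^D$, and $|\Omega|>0$. For a fibre, $D=1$, this reads
\begin{equation}
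T\sim\frac{2\phi}\pi\int_0^\pi b(\tau)\,d\tau,\qquad b(\tau)=\max\{\xi:(\xi,\tau)\in\Omega\}.
\label{eq:fibre}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $W=[\eps,B]\times[-B,B]^{D-1}$. The omitted bins change $\Pi$ by $O(\eps\phi^D)$ in trace norm. By interlacing, they change the eigenvalue count by at most the same order. It therefore suffices to apply Theorems~\ref{thm:weyl} and \ref{thm:volume} to $W$ and let $\eps\to0$. The factor $J=2$ accounts for the two halves of $\Omega$, which is symmetric under $(\xi,\tau)\mapsto(-\xi,\tau)$. In view of Propositions~\ref{prop:wkb} and \ref{prop:generic}, we only need to show that $m$ is invertible almost everywhere on $\Omega_W$, and that $|\Omega|>0$.

Replacing $v$ by $rv$ maps chords to chords and multiplies $\xi$ by $r^2$. On each ray $\{(r\xi,\tau):r>0\}$, every point of $\Omega$ except the last is thus attained with $v$ in the open cube. By Sard's and Fubini's theorems, for almost every $(\xi,\tau)\in\Omega_W$ these chords form a nonempty manifold, at almost every point of which (R4) holds. By the coarea formula, $m(\xi,\tau)$ is the integral of $zz^*$ over this manifold against an almost everywhere positive density. Here $z=h(\tau)(\bar\zeta,\zeta)^\top$, with $\zeta=a(t)\overline{a(s)}\ne0$. By (R4), $\arg\zeta$ is not locally constant on the manifold. The vectors $z$ therefore span $\mathbb C^2$, and $m$ is invertible.

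Next, fix $v$ in the open cube with $a\not\equiv0$, and let $t_0$ maximize $\partial_1S$. The map $S'$ is not open at $t_0$. By invariance of domain, it is not injective on any neighbourhood of $t_0$. Hence there are chords with arbitrarily small delay, and (R2) gives $|\Omega|>0$.

For $D=1$, the section of $\Omega$ at $\tau$ is $[-b(\tau),b(\tau)]$, and $b$ is even. This gives Eq.~\eqref{eq:fibre}.
\end{proof}

The number of inputs enters Eq.~\eqref{eq:fibre} only through $b$, and so it affects only the slope. The exponent of $\phi$ is set by the number of coordinates of the field.

\section{Capacity for a fixed task}

Theorem~\ref{thm:kerr} places almost all of the capacity at degrees that grow with $\phi$. We now determine what is gained on a target that does not change with $\phi$.

In this section $D=1$, $q\ge2$, $\beta=0$ and $e(u)=\operatorname{sign}(u)\sqrt{|u|}$. We regard $S=|a|^2$ as a function of $u$, so that $S(t,ru)=rS(t,u)$ for $r>0$. Let $b_u=\max_t|S'(t,u)|$ be the bandwidth produced by the input $u$. Let $b_*$ be its maximum over $U$, attained at $u_*$.

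Fix $0<\xi_0<b_*$ and keep the bins with $\xi_0\phi\le|k|\le B\phi$. This discards a capacity of at most $2\xi_0\phi+1$, which is an arbitrarily small fraction of $T$ when $\xi_0$ is small. In ray optics, the energy $S(t)\,dt$ appears at the frequency $\phi S'(t)$, with no interference. A linear output is then of the form
\begin{equation}
Y_F(u)=\int S(t,u)\,F\bigl(|S'(t,u)|\bigr)\,dt,\qquad F\in C_c^\infty((\xi_0,\infty)).
\end{equation}
Let $\mathcal R$ be the closure of these functions in $\mathcal H$, and $P_{\mathcal R}$ the orthogonal projector onto it.

\begin{theorem}\label{thm:task}
For almost every encoding, every fixed $\sigma>0$, and every nonzero target $y\in\mathcal H$,
\begin{equation}
\lim_{\phi\to\infty}C(y)=\frac{\|P_{\mathcal R}y\|^2}{\|y\|^2}.
\end{equation}
The limit depends neither on the noise level nor on the line shape of the spectrometer.
\end{theorem}

\begin{proof}
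Since $0\preceq\Pi\preceq I$, it suffices to show that $C(y)\to1$ on a dense subset of $\mathcal R$, and that $C(y)\to0$ on $\mathcal R^\perp$.

\emph{Targets in $\mathcal R$.} Let $y=Y_F$. We may assume that $F$ vanishes beyond $B$, and we extend it to an even function. Choose the weights $w_k=F(k/\phi)/\phi$. The noise contributes $\sigma^2|w|^2=O(1/\phi)$ to the mean squared error. By Poisson summation, $\sum_kw_ke^{-ik\tau}=\hat F(\phi\tau)+O(\phi^{-\infty})$ for $|\tau|\le\pi$. Substituting $t=s+x/\phi$ in Eq.~\eqref{eq:readout}, we obtain by dominated convergence
\[
\sum_kw_kX_k\ \to\ \frac1{2\pi}\iint|a(s)|^2e^{ixS'(s)}\hat F(x)\,dx\,ds=Y_F\quad\text{in }\mathcal H .
\]
Thus $C(y)\to1$.

\emph{Targets orthogonal to $\mathcal R$.} We average over the pulse power. For a smooth probability density $\rho$ with compact support in $(1/2,1)$, set $\mathcal Df(u)=\int\rho(r)f(ru)\,dr$. As $\rho$ concentrates at $1$, we have $\mathcal D^*y\to y$ in $\mathcal H$. Moreover,
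\[
\|\Pi^{1/2}y\|\le\|y-\mathcal D^*y\|+\sigma^{-1}\|M^*\mathcal D^*y\| .
\]
It is therefore enough to prove, for fixed $\rho$ and $y\perp\mathcal R$, that
\begin{equation}
\sum_k|\langle y,\mathcal DX_k\rangle|^2\to0 .
\label{eq:goal}
\end{equation}
We treat $k=\phi\xi>0$. Negative $k$ are handled in the same way, with $\bar a$ in place of $a$. We have
\[
\mathcal DX_k=\frac\phi{2\pi}\iiint r\rho(r)\,h(\tau)\,a(t)\overline{a(s)}\,e^{i\phi[r(S(t)-S(s))-\xi\tau]}\,dr\,dt\,ds,\qquad\tau=t-s .
\]
As in Step 1 of the proof of Theorem~\ref{thm:weyl}, we insert $\kappa(S'(t))\kappa(S'(s))$, where $\kappa\in C_c^\infty((0,\infty))$ equals $1$ near $[\xi_0,2B]$. We then split the integral using $\vartheta(\tau/\eps)$. We fix $\eps$ so small that $(S(t)-S(s))/\tau\ge c>0$ in the part with short delays.

In that part, replace $r$ by the variable $x=r(S(t)-S(s))/\tau-\xi$. The phase becomes $\phi\tau x$. Stationary phase in $(\tau,x)$ gives, uniformly in $k$ and $u$,
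\[
\int_{S'>0}S(s)\,F_\xi(S'(s))\,ds+O(1/\phi),\qquad F_\xi(\omega)=\xi\,\omega^{-2}\rho(\xi/\omega).
\]
The function $F_\xi$ is supported in $(\xi,2\xi)$, and $S$ is even. The main term is therefore $\frac12Y_{F_\xi}\in\mathcal R$, which is orthogonal to $y$. There are $O(\phi)$ bins, so this part contributes $O(1/\phi)$ to the sum in Eq.~\eqref{eq:goal}.

To the part with long delays we apply Parseval's identity in $\tau$, and then Proposition~\ref{prop:L2} with
\[
x=(r,s),\qquad w=(\tau,v),\qquad\Phi=r\bigl(S(s+\tau)-S(s)\bigr).
\]
Its hypothesis holds by (R5), with $Z=(1/2,1)\times\Gamma_0$. Since now $n=2$, the Hilbert--Schmidt norm of this part stays bounded as $\phi\to\infty$.

Split it once more, using $\vartheta(\eta/\eps')$. By Proposition~\ref{prop:L2} and (R5), the piece where $\eta$ is small has a limiting Hilbert--Schmidt norm that tends to zero with $\eps'$. The other piece has bounded norm, so we may replace $y$ by a smooth function with compact support in $U^\circ$. The gradient of the phase in $v$ is $\phi r\eta$, which has size at least $\phi\eps'/2$ on this piece. Integrating by parts in $v$ shows that each scalar product is $O(\phi^{-\infty})$. This proves Eq.~\eqref{eq:goal}.
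\end{proof}

The functions $Y_F$ are parametrized by a function of one variable. We finally show that their closure is still very far from containing all functions of $q$ variables.

\begin{proposition}\label{prop:rigid}
Two functions of $\mathcal R$ that agree almost everywhere on a neighbourhood in $U$ of the segment from $0$ to $u_*$ agree almost everywhere on $U$. In particular, every nonzero target that vanishes near this segment has a limiting capacity strictly less than $1$ in Theorem~\ref{thm:task}.
\end{proposition}

\begin{proof}
Let $\gamma_u$ be the image of the measure $S(t,u)\,dt$ under $|S'(\cdot,u)|$, restricted to $(0,\infty)$. When $b_u>0$, the largest point of its support is $b_u$. We have $Y_F(ru)=r\int F(rx)\,\gamma_u(dx)$. For $f=Y_F$ and $r\max(b_u,b_{u'})<1$, it follows that
\begin{equation}
\int f(rxu)\,\frac{\gamma_{u'}(dx)}x=\int f(rxu')\,\frac{\gamma_u(dx)}x ,
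\label{eq:commute}
\end{equation}
because both sides equal $r\iint F(rxx')\,\gamma_u(dx)\gamma_{u'}(dx')$.

Let $f\in\mathcal R$ be the limit of a rapidly convergent sequence of such functions. For almost every $u$, their restrictions to the segment $\{ru:0<r<1\}$ converge in $L^2(dr)$. They all vanish for $r<\xi_0/b_*$, so the integrals in Eq.~\eqref{eq:commute} stay away from $x=0$. Hence Eq.~\eqref{eq:commute} holds for $f$, for almost all $u$, $u'$ and admissible $r$.

Suppose that $f$ vanishes near the segment from $0$ to $u_*$. For $u$ in the open cube we have $b_u<b_*$, so we can choose $u'$ near $u_*$ with $b_{u'}>b_u$. The right side of Eq.~\eqref{eq:commute} then vanishes for almost every $r<1/b_{u'}$. In the variable $\log r$, the left side is the convolution of $f(ru)$ with a measure whose support begins at $-\log b_{u'}$. By Titchmarsh's theorem \cite[Theorem 4.3.3]{hormander}, the left endpoints of supports add under convolution. Therefore $f(ru)=0$ for almost every $r<1$. This holds for almost every $u$, so $f=0$.
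\end{proof}

\section{Conclusion}

We derived the asymptotic Information Processing Capacity of a nonlinear wave system from its propagation equation. The capacity is carried by interference fringes, and its total is a phase-space integral over pairs of points with equal instantaneous frequency. For a weakly dispersive Kerr fibre, the total capacity and the typical polynomial degree both grow linearly with the nonlinear phase. At weak noise, the total capacity agrees to leading order with the number of significant principal components. This supports its use in \cite{RM} as an effective dimensionality. As a predictor of performance it has a definite limit: in the setting of Theorem~\ref{thm:task}, the fringes make the total diverge, while adding nothing in the limit to any fixed task.

These results are asymptotic, and we have not estimated rates of convergence. The experiment of \cite{RM} reaches nonlinear phases of only a few radians, so we claim no quantitative fit to its data. The regularity conditions hold for almost every encoding, but we have not checked them for the particular masks used there. Our noise is added at detection, and Theorem~\ref{thm:task} excludes dispersion and the central band of the spectrum. The main open case is that of strong dispersion, where the pulse breaks up and a single phase no longer describes it.

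\begin{thebibliography}{99}
\bibitem{elm} G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, ``Extreme learning machine: theory and applications,'' \emph{Neurocomputing} 70, 489 (2006).
\bibitem{hary} M. Hary et al., ``Principles and metrics of extreme learning machines using a highly nonlinear fiber,'' \emph{Nanophotonics} 14 (2025).
\bibitem{RM} R. Uma Ramachandran and S. Massar, ``Information processing capacity of stationary physical systems: theory, data-efficient estimation methods, and photonic demonstration,'' arXiv:2605.19152 (2026).
\bibitem{jaeger} H. Jaeger, ``Short term memory in echo state networks,'' GMD Report 152 (2002).
\bibitem{dambre} J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, ``Information processing capacity of dynamical systems,'' \emph{Sci. Rep.} 2, 514 (2012).
\bibitem{white} O. L. White, D. D. Lee, and H. Sompolinsky, ``Short-term memory in orthogonal neural networks,'' \emph{Phys. Rev. Lett.} 92, 148102 (2004).
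\bibitem{hu} F. Hu et al., ``Tackling sampling noise in physical systems for machine learning applications: fundamental limits and eigentasks,'' \emph{Phys. Rev. X} 13, 041020 (2023).
\bibitem{polloreno} A. M. Polloreno, ``Innovation capacity of dynamical learning systems,'' arXiv:2601.07257 (2026).
\bibitem{kotoku} S. Kotoku et al., ``Reconstructing the information processing capacity of physical systems from noisy observations,'' arXiv:2609.11268 (2026).
\bibitem{benavoli} A. Benavoli, F. Binder, and C. Chen, ``Efficiently and reliably measuring information processing capacity in dynamical systems via kernels,'' arXiv:2610.03281 (2026).
\bibitem{ermolaev} A. V. Ermolaev et al., ``A scaling law for classification accuracy in physical neural networks,'' arXiv:2606.31588 (2026).
\bibitem{LP} H. J. Landau and H. O. Pollak, ``Prolate spheroidal wave functions, Fourier analysis and uncertainty III,'' \emph{Bell Syst. Tech. J.} 41, 1295 (1962).
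\bibitem{landau} H. J. Landau, ``On Szeg\H{o}'s eigenvalue distribution theorem and non-Hermitian kernels,'' \emph{J. Analyse Math.} 28, 335 (1975).
\bibitem{zhao} Z. Zhao et al., ``Approaching physical limits of latent dimensionality in optical computing,'' arXiv:2605.23361 (2026).
\bibitem{shimizu} F. Shimizu, ``Frequency broadening in liquids by a short light pulse,'' \emph{Phys. Rev. Lett.} 19, 1097 (1967).
\bibitem{stolen} R. H. Stolen and C. Lin, ``Self-phase-modulation in silica optical fibers,'' \emph{Phys. Rev. A} 17, 1448 (1978).
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer (1990).
\bibitem{duistermaat} J. J. Duistermaat, ``Oscillatory integrals, Lagrange immersions and unfolding of singularities,'' \emph{Comm. Pure Appl. Math.} 27, 207 (1974).
\bibitem{KMS} M. Kac, W. L. Murdock, and G. Szeg\H{o}, ``On the eigen-values of certain Hermitian forms,'' \emph{J. Rational Mech. Anal.} 2, 767 (1953).
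\bibitem{tilli} P. Tilli, ``Locally Toeplitz sequences: spectral properties and applications,'' \emph{Linear Algebra Appl.} 278, 91 (1998).
\bibitem{grenier} E. Grenier, ``Semiclassical limit of the nonlinear Schr\"odinger equation in small time,'' \emph{Proc. Amer. Math. Soc.} 126, 523 (1998).
\bibitem{gerard} P. G\'erard, ``Remarques sur l'analyse semi-classique de l'\'equation de Schr\"odinger non lin\'eaire,'' \emph{S\'eminaire \'Equations aux D\'eriv\'ees Partielles}, \'Ecole Polytechnique, exp.\ XIII (1992--1993).
\bibitem{nishida} T. Nishida, ``A note on a theorem of Nirenberg,'' \emph{J. Differential Geom.} 12, 629 (1977).
\end{thebibliography}

\end{document}
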